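# The Size of Neural McShane Extensions: Linear-Size Interpolation by ReLU Networks of Maximal Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Kratsios showed that a function on a finite dyadic subset of $[0,1]^d$ extends to a ReLU network with exactly the same concave modulus of continuity in the $\ell^1$ norm. Their network is as large as the entire grid containing the data. We ask: *"How many parameters does an exact neural extension of $N$ data points need?"*

We show that $\mathcal O(dN)$ parameters and depth $\mathcal O(\log N)$ suffice, for every $N$-point subset of $\mathbb R^d$ and every concave modulus. The constants are absolute, and the order $dN$ is optimal. Linear size also suffices for $\alpha$-Hölder data in every $\ell^p$ norm when $\alpha<1$. This fails at $\alpha=1$. For Lipschitz data in Euclidean $\mathbb R^3$, depth $\Delta$ can require $\Omega_\Delta(N^{1+1/(\Delta+1)})$ parameters, and linear size can require polynomial depth. For a smooth norm arbitrarily close to the Euclidean one, the answer is $\Theta(N^2)$ even with unrestricted depth. In the Euclidean plane, linear size and two hidden layers suffice for Lipschitz data.

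Our main construction is a coarse-to-fine truncation scheme which works in any metric space.

## 1 Introduction

Fitting a function through finitely many points is studied from two directions. The memorization literature counts the parameters of an interpolating network, usually without controlling it between the data. Extension theory, beginning with McShane [7], preserves the regularity of the data exactly, usually without counting parameters.

Hong and Kratsios [5, Corollary 4.1] connected the two by solving McShane's problem with ReLU networks, for every concave modulus $\omega$ in the $\ell^1$ norm. They require dyadic data, because they interpolate on the Kuhn triangulation of a grid. For data with $k$ binary digits, their parameter bound is $16d(2^k+1)^d$, however few the points. We show that the right quantity is the number $dN$ of coordinates of the data.

**Theorem 1.1 (Neural McShane Extensions of Optimal Size).** *Let $\omega$ be any concave modulus, and let $f$ be $\omega$-regular on $N\ge2$ points of $(\mathbb R^d,\ell^1)$. Then $f$ extends to an $\omega$-regular ReLU network on $\mathbb R^d$ with $\mathcal O(dN)$ nonzero parameters and depth $\mathcal O(\log N)$. If $N\ge d\ge2$, some data require $dN/12$ parameters at any depth.*

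The bound does not depend on $\omega$ or on the separation of the points. Our networks may have skip connections. Removing them costs $\mathcal O(N\log N)$ additional weights, all equal to $1$.

On the $\ell^1$ grid of [5], the Lipschitz case is the easy one and the Hölder case takes work. For scattered Euclidean data the order is reversed.

**Theorem 1.2 (Euclidean Lipschitz Data Cost More than Hölder Data).** *For fixed $\alpha<1$, any $\alpha$-Hölder function on $N$ points of Euclidean $\mathbb R^3$ extends, with the same coefficient, to a ReLU network of size $\mathcal O(N)$ and depth $\mathcal O(\log N)$. For $\alpha=1$, some data require size $\Omega(N\log N/\log\log N)$ at that depth.*

### 1.1 Technical Contributions: New Proof Techniques

McShane's formula $\min_a\{f(a)+\omega(\|x-a\|_1)\}$ becomes a network once each copy of $\omega$ is replaced by a polygon. The $a$-th polygon may have to meet $\omega$ at every distance $\|b-a\|_1$, which leads to $N^2$ pieces.

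We instead use one chord of $\omega$ per scale. Starting from a constant, we repeatedly truncate the current function between cones built from these chords. A truncation may spoil values at other data points, but it preserves the modulus exactly, and finer scales repair the values. Only $\mathcal O(N)$ pairs of a cluster and a scale are needed. The cones of a cluster are obtained by rescaling those of its sub-clusters, and the rescaling error is absorbed by the growth of the chord's intercept.

The lower bounds use rigidity. A pair of points which attains the Lipschitz constant forces an affine piece of every extension. The coefficients of that piece are polynomials in the network's parameters.

### 1.2 Further Results

Every norm and every modulus admit extensions of size $\mathcal O(dN^2)$ (Proposition 4.1). Some smooth norms on $\mathbb R^3$ require quadratic size (Theorem 4.4). The obstruction in Theorem 1.2 disappears in the plane (Theorem 4.3).

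### 1.3 Organization of Paper

Section 2 reviews earlier work and Section 3 fixes terminology. Section 4 states the full results. Sections 5 and 6 give a consequence for approximation and the remaining gaps. Section 7 contains the proofs.

## 2 Related Literature

### 2.1 Interpolation with Optimal Regularity

In dimension one, linear interpolation preserves every concave modulus and has linear size [5, Theorem 1.3 and Lemma 7.4]. For Lipschitz data in the $\ell^1$ norm, McShane's formula is already piecewise affine. Petersen and Zech [10, Theorem 9.6] use this to obtain width $\mathcal O(dN)$ and depth $\mathcal O(\log N)$. Theorem 1.1 attains these orders for all concave moduli. Hong, Ghoukasian and Kratsios [4] give a Lipschitz regression formula for noisy samples, with a ReLU realization.

For Lipschitz data in $\ell^p$, Neumayer, Goujon, Bohra and Unser [9, Proposition 2.2] give a min–max formula with $\mathcal O(N^2)$ affine terms. A Euclidean network of this kind is also used in [14, Appendix D.5.3]. Proposition 4.1 is a routine adaptation of that formula. We know of no earlier subquadratic bound for exact Hölder extension of scattered data in dimension $d\ge2$.

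### 2.2 Lower Bounds

Interpolating irregularly spaced data requires $\Omega(N)$ parameters even without a regularity constraint [12], and $\mathcal O(d+N)$ then suffice by projecting onto a line. Our larger lower bounds therefore measure the cost of regularity. Counting parameters by transcendence degree is classical in algebraic complexity. The size–depth trade-off uses the dimension argument of Shoup and Smolensky [11]. Krishnan and Mossel [6] use rational dimension to bound ReLU networks on binary inputs.

### 2.3 Tools

We use hierarchies of nested nets as in [3], the tree contraction of Miller and Reif [8], and the pairwise decomposition of norms of Ben-Tal and Nemirovski [2]. The versions we need are proved below. Our Euclidean example lies on a classical pair of focal parabolas. The planar result combines additively weighted Voronoi diagrams [1] with a theorem of Zanotti [13].

## 3 Preliminaries

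### 3.1 Uniform Regularity

As in [5], a *modulus of regularity* is a nondecreasing concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It may jump at $0$. A real function $f$ on a metric space $(X,\rho)$ is *$\omega$-regular* if $|f(x)-f(y)|\le\omega(\rho(x,y))$ for all $x,y$.

**Definition 3.1 (Curved Moduli).** For $0\le\varepsilon<1/2$, we call $\omega$ *$\varepsilon$-curved* if its right derivative satisfies
$$\omega'_+(R)\le(1-2\varepsilon)\,\frac{\omega(R)-\omega(2R/3)}{R/3}\qquad\text{for all }R>0.$$

**Example 3.1.** Every modulus of regularity is $0$-curved. The modulus $Lt^\alpha$, with $0<\alpha<1$, is $(1-\alpha)/12$-curved. Indeed, $\omega'$ is convex, so its mean on $[2R/3,R]$ is at least $\omega'(5R/6)$. Moreover $(5/6)^{1-\alpha}\le1-(1-\alpha)/6$.

### 3.2 ReLU Networks

Let $\sigma(t)=\max\{0,t\}$. In a *ReLU network*, each neuron applies $\sigma$ to an affine function of the inputs and of earlier neurons. The output is an affine function of the inputs and neurons. The *size* is the number of nonzero weights and biases. The *depth* is the largest number of neurons on a directed path. An *MLP* is a layered network in which only consecutive layers are connected.

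Since $\max\{y,z\}=\sigma(y-z)+\sigma(z)-\sigma(-z)$, a maximum or minimum of two numbers costs $\mathcal O(1)$ size and depth. All implied constants are absolute unless indicated otherwise, and $N\ge2$ throughout.

## 4 Main Results

### 4.1 Extension Guarantees

The general theorem sees a point only through its distances to the data. For curved moduli, approximate distances are enough.

**Theorem 4.1 (Linear-Size McShane Formula on Metric Spaces).** *Let $\omega$ be an $\varepsilon$-curved modulus of regularity. Let $\rho,\tilde\rho$ be metrics on a set $X$ with $(1-\varepsilon)\rho\le\tilde\rho\le\rho$. Let $A\subseteq X$ have $N$ points, and let $f:A\to\mathbb R$ be $\omega$-regular for $\rho$. There is a ReLU network $G:\mathbb R^A\to\mathbb R$ of size $\mathcal O(N)$ and depth $\mathcal O(\log N)$ such that*
$$\Phi(x)=G\big((\tilde\rho(x,a))_{a\in A}\big)$$
*extends $f$ and is $\omega$-regular on $(X,\rho)$.*

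**Theorem 4.2 (Linear-Size Neural Extensions on $\mathbb R^d$).** *Let $f$ be $\omega$-regular on $N$ points of $(\mathbb R^d,\ell^p)$. Then $f$ extends to an $\omega$-regular ReLU network of depth $\mathcal O(\log(dN))$ and size*

1. *$\mathcal O(dN)$, if $p\in\{1,\infty\}$ and $\omega$ is any modulus of regularity;*
2. *$\mathcal O(dN/(1-\alpha))$, if $1\le p\le\infty$ and $\omega(t)=Lt^\alpha$ with $0<\alpha<1$.*

*In the first case with $p=1$, the depth is $\mathcal O(\log N)$. In all cases, $\mathcal O(N\log N)$ further weights turn the network into an MLP.*

**Proposition 4.1 (A Quadratic Bound for All Norms).** *For any norm on $\mathbb R^d$ and any modulus of regularity $\omega$, every $\omega$-regular function on $N$ points extends to an $\omega$-regular ReLU network of size $\mathcal O(dN^2)$.*

**Theorem 4.3 (Lipschitz Extensions in the Plane).** *Let $1<p<\infty$. Every $1$-Lipschitz function on $N$ points of $(\mathbb R^2,\ell^p)$ extends to a $1$-Lipschitz ReLU MLP of depth $2$ and size $\mathcal O(N)$.*

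### 4.2 Lower Bounds

**Theorem 4.4 (The Cost of Exact Lipschitz Extension).** *In each of the following settings there is a $1$-Lipschitz function such that every $1$-Lipschitz ReLU extension, of size $P$ and depth $\Delta$, obeys the stated bound.*

1. *On at most $N$ points of $(\mathbb R^d,\ell^1)$, where $N\ge d\ge2$: $\;P\ge dN/12$.*
2. *On $2n$ points of Euclidean $\mathbb R^3$:*
$$P\ge n(\Delta+1)\Big(\tfrac1e\big(\tfrac ne\big)^{1/(\Delta+1)}-1\Big)\qquad\text{and}\qquad P\ge\frac{n(\ln n-1)}{1+\ln(\Delta+2)}.$$
3. *On $2n$ points of $(\mathbb R^3,\|\cdot\|_*)$: $\;P\ge n^2$. Here $\|\cdot\|_*$ is a single norm, independent of $n$. It is smooth away from $0$ and can be taken arbitrarily close to the Euclidean norm.*

*In the first two settings, the points can be taken dyadic and in the unit cube, as in [5].*

## 5 Implications of Theorem 4.2

Since the samples need not form a grid, we obtain maximally regular approximation governed by the covering numbers of the domain.

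**Corollary 5.1 (Regular Approximation on Arbitrary Sets).** *Suppose that $K\subseteq\mathbb R^d$ is covered by $N$ $\ell^1$-balls of radius $\delta$ centred in $K$. For every $\omega$-regular $f:K\to\mathbb R$, there is an $\omega$-regular ReLU network $\Phi$ on $\mathbb R^d$, of size $\mathcal O(dN)$, with $\sup_K|f-\Phi|\le2\omega(\delta)$.*

To see this, extend the restriction of $f$ to the centres. On each ball, both functions are within $\omega(\delta)$ of their common value at the centre.

## 6 Discussion

The worst-case size is determined up to constants for the $\ell^1$ problem of [5], and for the norm $\|\cdot\|_*$. Two gaps remain. For Euclidean Lipschitz data in dimension at least three, we do not close the gap between Theorem 4.4(2) and the quadratic upper bound. For MLPs, our $\ell^1$ bound $\mathcal O(dN+N\log N)$ matches the lower bound only when $d\gtrsim\log N$.

As in [5], regularity here is a property of the function computed. We make no claim about products of weight norms.

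## 7 Proofs

### 7.1 Computational Lemmata

**Lemma 7.1 (A Cluster Tree of Linear Size).** *Let $(A,\rho)$ be an $N$-point metric space. There is a rooted tree with at most $54N$ nodes, each node $v$ carrying a nonempty set $C_v\subseteq A$ and radii $R_v>0$ and $0\le r_v\le\frac23R_v$, such that:*

1. *The root carries $A$. Each leaf carries a singleton and has $r_v=0$.*
2. *The sets of the children $w$ of a non-leaf $v$ partition $C_v$, and $R_w=r_v$.*
3. *$\operatorname{diam}C_v\le R_v/4$.*
4. *Each node is **short**, meaning $R_v=\frac32r_v$, or **isolated**, meaning $\operatorname{diam}C_v\le r_v$ and $\operatorname{dist}(C_v,A\setminus C_v)\ge2R_v$.*

*Proof.* Let $q=3/2$. Put $A_k=A$ for all sufficiently negative integers $k$. Thereafter, let $A_k$ be a maximal subset of $A_{k-1}$ with pairwise distances at least $q^k/24$. Attach each point of $A_{k-1}$ to a point of $A_k$ within distance $q^k/24$, and to itself when possible. This defines a tree on the pairs $(k,p)$ with $p\in A_k$. Root it at the first level containing a single point.

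Give $(k,p)$ the radii $r=q^{k-1}$ and $R=q^k$, and the set $C$ of points descending from it. These points lie within $\frac{q^k}{24}\sum_{i\ge0}q^{-i}=q^k/8$ of $p$. So (2) and (3) hold, and every node is short.

Call $(k,p)$ *crowded* if another point of $A_k$ is at distance less than $3q^k$ from $p$. An uncrowded node is isolated, since $q^k/4\le r$ and $3q^k-q^k/4\ge2R$.

Points of $A_{k+13}$ are more than $6q^k$ apart. Hence the crowded points of $A_k$ which belong to $A_{k+13}$ have distinct neighbours in $A_k\setminus A_{k+13}$. Level $k$ therefore has at most $2(|A_k|-|A_{k+13}|)$ crowded nodes. Summing over $k$ gives at most $26N$.

Now contract every edge joining two uncrowded nodes of which the lower is the only child of the upper. Each contracted chain carries a single set. It takes $R$ from its top node and $r$ from its bottom node, with $r=0$ if the chain is infinite. It is still isolated. There are exactly $N$ infinite chains, one for each singleton, and they become the leaves.

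A finite uncrowded chain ends at a node with several children or with a crowded only child. There are fewer than $N$ nodes of the first kind and at most $26N$ of the second. Together with the crowded nodes and the leaves, this gives at most $54N$ nodes. ∎

**Lemma 7.2 (Tree Contraction).** *Consider a rooted tree with $M\ge2$ nodes and a nondecreasing affine map $h_w:\mathbb R\to\mathbb R$ at each non-root node $w$. Given inputs at the leaves, define $z_v=\min_wh_w(z_w)$, the minimum being over the children of $v$. A ReLU network of size $\mathcal O(M)$ and depth $\mathcal O(\log M)$ computes all the $z_v$.*

*Proof.* After at most doubling $M$, every node has at most two children. We treat the more general recursion $z_v=\min\{y_v,\min_wh_w(z_w)\}$. Here $y_v$ is an already computed number, which may be absent at a non-leaf.

At least $(M-1)/2$ non-root nodes have at most one child. Keeping those of one depth parity leaves at least $(M-1)/4$ pairwise non-adjacent nodes. Remove each such node $w$ as follows. At its parent $v$, replace $y_v$ by $\min\{y_v,h_w(y_w)\}$. If $w$ has a child $u$, attach $u$ to $v$ with the map $h_w\circ h_u$.

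The remaining values do not change, because $h_w$ commutes with minima. Compute them recursively, and then recover $z_w=\min\{y_w,h_u(z_u)\}$. Each round costs size $\mathcal O(M)$ and depth $\mathcal O(1)$, and multiplies $M-1$ by at most $3/4$. ∎

**Lemma 7.3 (Small Networks for Approximate Norms).** *For $1\le p\le\infty$ and $0<\varepsilon<1$, an MLP of size $\mathcal O(d/\varepsilon)$ and depth $\mathcal O(\log(2d))$ computes a norm $\nu$ on $\mathbb R^d$ with $(1-\varepsilon)\|\cdot\|_p\le\nu\le\|\cdot\|_p$.*

*Proof.* In the plane, the nonnegative part of the dual unit circle has $\ell^1$-length $2$. It therefore has a $\delta$-net $S$, in the dual norm, with $\mathcal O(1/\delta)$ points. The norm
$$\nu_\delta(y,z)=\max_{g\in S}\,(g_1|y|+g_2|z|)$$
is monotone in $|y|,|z|$ and lies between $(1-\delta)\|\cdot\|_p$ and $\|\cdot\|_p$. On the positive quadrant it is a linear function plus one ReLU for each of its $\mathcal O(1/\delta)$ break rays.

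Pad $d$ to a power of two. Combine $|x_1|,\dots,|x_d|$ along a binary tree, using $\nu_{\delta_k}$ with $\delta_k=\varepsilon/(2k^2)$ at height $k$. The result is a norm, and $\prod_k(1-\delta_k)\ge1-\varepsilon$. Its size is $\mathcal O(\sum_kd\,2^{-k}k^2/\varepsilon)=\mathcal O(d/\varepsilon)$. ∎

### 7.2 Proof of the Main Result (Theorem 4.1)

Fix the tree of Lemma 7.1 for $(A,\rho)$.

**Step 1: Chords.** For each node $v$, let $c_v+\lambda_vt$ be the affine function agreeing with $\omega$ at $r_v$ and $R_v$. Put $\mu_v=(1-\varepsilon)\lambda_v$. Concavity and monotonicity give $c_v,\lambda_v\ge0$ and
$$c_v+\lambda_vt\le\omega(t)\ \text{ on }[r_v,R_v],\qquad \lambda_vt\le\omega(t)\ \text{ on }[0,R_v].\tag{7.1}$$
Since $r_v\le\frac23R_v$ and $\omega$ is $\varepsilon$-curved,
$$\omega(t')-\omega(t)\le(1-2\varepsilon)\lambda_v(t'-t)\le\mu_v(t'-t)\qquad\text{for }R_v\le t\le t'.\tag{7.2}$$
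If $r_v>0$, then $\lambda_v\le\omega'_+(r_v)\le(1-2\varepsilon)\omega(r_v)/r_v$. So in all cases
$$c_v=\omega(r_v)-\lambda_vr_v\ge2\varepsilon\,\omega(r_v)\ge2\varepsilon\lambda_vr_v.\tag{7.3}$$
If $w$ is a child of $v$, their chords meet at $R_w=r_v$. Hence
$$\lambda_v\le\lambda_w,\qquad c_v-c_w=(\lambda_w-\lambda_v)R_w.\tag{7.4}$$

We claim that if $b\in C_v$, $a\in A$ and $r_v\le s<t=\rho(a,b)$, then
$$\omega(t)-\omega(s)\le\tfrac34c_v+\mu_v(t-s).\tag{7.5}$$
Drop the index $v$. If $s\ge R$, this follows from (7.2). So assume $s<R$, in which case $\omega(s)\ge c+\lambda s$.

Suppose $v$ is short, and put $t'=\min\{t,R\}$. Concavity gives $\omega(t')\le(t'/r)\,\omega(r)\le\frac32c+\lambda t'$. Using $t'-s\le r/2$ and (7.3), we get
$$\omega(t')-\omega(s)\le\tfrac12c+\tfrac12\varepsilon\lambda r+\mu(t'-s)\le\tfrac34c+\mu(t'-s).$$
Adding $\omega(t)-\omega(t')\le\mu(t-t')$ proves (7.5).

Suppose $v$ is isolated. Since $t>r\ge\operatorname{diam}C_v$, we have $a\notin C_v$, and so $t\ge2R$. Thus $t-R\ge R-s$, and
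$$\omega(t)-\omega(s)\le\lambda(R-s)+(1-2\varepsilon)\lambda(t-R)\le\mu(t-s).$$

**Step 2: Sharing cones between scales.** We would like to use the functions
$$E_v(x)=\min_{a\in C_v}\{f(a)+\lambda_v\tilde\rho(x,a)\},$$
but computing them separately could cost $N^2$. We define substitutes $Z_v$ recursively.

For a child $w$ of $v$, choose $\theta_w\in[0,1]$ with $\theta_w\lambda_w=\lambda_v$. Put $m_w=\min_{C_w}f$ and $h_w(z)=m_w+\theta_w(z-m_w)$. Set $Z_v=E_v$ at leaves, and otherwise
$$Z_v=\min_{w\text{ child of }v}h_w(Z_w).$$
By induction, $Z_v$ is $\lambda_v$-Lipschitz for $\rho$. We show, also by induction, that
$$E_v-\tfrac14c_v\le Z_v\le E_v.\tag{7.6}$$

For a child $w$, let $F_w(x)=\min_{a\in C_w}\{f(a)+\lambda_v\tilde\rho(x,a)\}$, so that $E_v=\min_wF_w$. We have
$$h_w(E_w(x))=\min_{a\in C_w}\big\{f(a)-(1-\theta_w)(f(a)-m_w)+\lambda_v\tilde\rho(x,a)\big\}\le F_w(x).$$
This minimum is attained at any $a$ which attains $E_w(x)$. Comparing such an $a$ with a minimizer of $f$ on $C_w$ gives
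$$f(a)-m_w\le\lambda_w\operatorname{diam}C_w\le\lambda_wR_w/4.$$
By (7.4), it follows that $h_w(E_w)\ge F_w-\frac14(c_v-c_w)$. The induction hypothesis gives $h_w(E_w)-\frac14c_w\le h_w(Z_w)\le h_w(E_w)$. Therefore $F_w-\frac14c_v\le h_w(Z_w)\le F_w$. Minimizing over $w$ proves (7.6).

**Step 3: Upper and lower barriers.** Put $U_v=Z_v+c_v$. This function is $\lambda_v$-Lipschitz, and for every $x\in X$:

- **(a)** there is $b\in C_v$ with $U_v(x)\ge f(b)+\frac34c_v+\mu_v\rho(x,b)$;
- **(b)** if $a\in C_v$ and $\rho(x,a)\le R_v$, then $U_v(x)\le f(a)+\omega(\max\{\rho(x,a),r_v\})$;
- **(c)** for every $a\in A$, $\;U_v(x)\ge f(a)-\omega(\max\{\rho(x,a),r_v\})$.

Property (a) follows from (7.6) and $\tilde\rho\ge(1-\varepsilon)\rho$. Property (b) follows from (7.6) and (7.1).

For (c), take $b$ from (a), and put $s=\max\{\rho(x,a),r_v\}$ and $t=\rho(a,b)$. Then $t-s\le\rho(x,b)$. By (7.5) if $t>s$, and by monotonicity otherwise,
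$$f(a)-f(b)\le\omega(t)\le\omega(s)+\tfrac34c_v+\mu_v\rho(x,b).$$
Together with (a), this gives (c).

Let $V_v$ be the negative of the function $U_v$ built from $-f$. It has the mirror-image properties.

**Step 4: One truncation.** Given radii $\mathbf s=(s_a)_{a\in A}$, call $\Psi:X\to\mathbb R$ *$\mathbf s$-accurate* if
$$|\Psi(x)-f(a)|\le\omega(\max\{\rho(x,a),s_a\})\qquad\text{for all }x\in X,\ a\in A.$$

*Claim. Let $\Psi$ be $\omega$-regular and $\mathbf s$-accurate. Suppose that $s_a\ge r_v$ for all $a$, and $s_a=R_v$ for $a\in C_v$. Then $\max\{V_v,\min\{\Psi,U_v\}\}$ is $\omega$-regular, and it remains accurate when $s_a$ is lowered to $r_v$ for all $a\in C_v$.*

Let $\Psi_1=\min\{\Psi,U_v\}$. It is $\mathbf s$-accurate by (c). To prove regularity, fix $x,y$ and put $t=\rho(x,y)$. We must show that $\Psi_1(x)\le\Psi_1(y)+\omega(t)$. This is clear if $\Psi_1(y)=\Psi(y)$, so assume $\Psi_1(y)=U_v(y)$.

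If $t\le R_v$, then (7.1) gives $\Psi_1(x)\le U_v(y)+\lambda_vt\le U_v(y)+\omega(t)$.

If $t>R_v$, take $b\in C_v$ from (a) at the point $y$. Both $\rho(x,b)$ and $s_b=R_v$ are at most $t+\rho(y,b)$. Accuracy and (7.2) then give
$$\Psi_1(x)\le f(b)+\omega(t+\rho(y,b))\le f(b)+\mu_v\rho(y,b)+\omega(t)\le U_v(y)+\omega(t).$$

So $\Psi_1$ is $\omega$-regular. Applying the same argument to $-f$ and $-\Psi_1$ shows that $\Psi_2=\max\{V_v,\Psi_1\}$ is $\omega$-regular and $\mathbf s$-accurate.

Finally, let $a\in C_v$. Lowering $s_a$ changes the requirement only where $\rho(x,a)\le R_v$. There, (b), (c) and their mirror images place both $U_v(x)$ and $V_v(x)$ within $\omega(\max\{\rho(x,a),r_v\})$ of $f(a)$. Since $V_v\le\Psi_2\le\max\{U_v,V_v\}$, the claim follows.

**Step 5: The extension.** Start with the constant function $f(a_0)$, for any $a_0\in A$, and with all $s_a=R_{\mathrm{root}}$. This function is accurate because $\operatorname{diam}A\le R_{\mathrm{root}}$.

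Apply Step 4 to all nodes in order of nonincreasing $r_v$. Parents precede their children in this order. When $v$ is reached, every $s_a$ is at least $r_v$. For $a\in C_v$, the radius $s_a$ is either the initial one or was last set by the parent of $v$, and in both cases it equals $R_v$. So the claim applies each time.

The final function $\Phi$ is $\omega$-regular, and it is accurate with all $s_a=0$. Taking $x=a$ gives $\Phi(a)=f(a)$.

**Step 6: The network.** By Lemma 7.2, all the numbers $U_v(x),V_v(x)$ are computed from the distances $\tilde\rho(x,a)$ in size $\mathcal O(N)$ and depth $\mathcal O(\log N)$. The truncations $\kappa_{l,u}(z)=\max\{l,\min\{z,u\}\}$ satisfy
$$\kappa_{l',u'}\circ\kappa_{l,u}=\kappa_{\max\{l',\min\{l,u'\}\},\ \min\{u,u'\}}.$$
We can therefore compose all $\mathcal O(N)$ of them along a balanced binary tree, within the same size and depth bounds. Evaluating the result at $f(a_0)$ gives $\Phi(x)$. ∎

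### 7.3 Proof of Secondary Extension Results

*Proof of Theorem 4.2.* In the first case, apply Theorem 4.1 with $\varepsilon=0$. Each distance $\|x-a\|_p$ is computed exactly by an MLP of size $\mathcal O(d)$. Its depth is $\mathcal O(1)$ for $p=1$ and $\mathcal O(\log(2d))$ for $p=\infty$. In the second case, take $\varepsilon=(1-\alpha)/12$ and $\tilde\rho(x,y)=\nu(x-y)$, using Example 3.1 and Lemma 7.3.

Store each distance in one neuron and feed these neurons to $G$. Only $G$ has skip connections. Its $\mathcal O(N)$ inputs and neurons are nonnegative, so each can be copied through its $\mathcal O(\log N)$ layers with weights equal to $1$. ∎

*Proof of Proposition 4.1.* For distinct data points $a,b$, choose $g_{ab}$ of dual norm $1$ with $\langle g_{ab},b-a\rangle=\|b-a\|$. The function $p_a(x)=\max\{0,\max_b\langle g_{ab},x-a\rangle\}$ is $1$-Lipschitz and equals $\|x-a\|$ on the data.

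Let $\omega_a$ interpolate $\omega$ linearly at $0$ and at the distances $\|b-a\|$, and be constant afterwards. It is a modulus of regularity, hence subadditive. It lies below $\omega$ and is a minimum of at most $N$ affine functions. So $\min_a\{f(a)+\omega_a(p_a(x))\}$ is an $\omega$-regular extension of size $\mathcal O(dN^2)$. ∎

*Proof of Theorem 4.3.* Zanotti [13, Theorem 1.2] proved that a continuous piecewise affine function on $\mathbb R^2$ with $m$ polygonal pieces is a sum of $9m$ terms $\pm\max\{g_1,\pm\max\{g_2,g_3\}\}$, with the $g_i$ affine. Each term has depth $2$ and size $\mathcal O(1)$. It thus suffices to find a $1$-Lipschitz extension with $\mathcal O(N)$ convex pieces.

Let $Q$ be a closed axis-parallel square containing the data set $A$ in its interior. Assume first that $|f(a)-f(b)|<\|a-b\|$ for all $a\ne b$.

**Step 1: Voronoi cells.** Let $U(x)=\min_a\{f(a)+\|x-a\|\}$. For $x\in Q$, let the *label set* $J(x)$ consist of the minimizers $a$ and the sides of $Q$ containing $x$. Then $J(a)=\{a\}$, and $J(y)\subseteq J(x)$ for $y$ near $x$. Moreover,
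$$a\in J(x)\cap A\ \text{ and }\ y\in[a,x)\quad\Longrightarrow\quad J(y)=\{a\}.\tag{7.7}$$
Indeed, $y$ is interior to $Q$, and any $c\in J(y)$ satisfies
$$U(x)\le f(c)+\|x-c\|\le U(y)+\|x-y\|\le f(a)+\|y-a\|+\|x-y\|=U(x).$$
Equality throughout gives $a\in J(y)$ and, by strict convexity, $y\in[c,x]$. So $a$ and $c$ lie on one ray from $y$, and $|f(a)-f(c)|=\|a-c\|$. This forces $c=a$.

By (7.7), each ray from $a$ meets the compact set $\Gamma_a=\{x:a\in J(x),\ |J(x)|\ge2\}$ exactly once, at its last point with label $a$. Hence $\Gamma_a$ is homeomorphic to a circle.

Let $T=\{x:|J(x)|\ge3\}$. Join each point of $T$ to its labels by segments, representing the sides of $Q$ by four vertices outside $Q$. By (7.7), this bipartite graph is planar. Points of $T$ have degree at least three, so Euler's formula, applied to finite subgraphs, bounds the number of edges by $6(N+4)$.

The sets $\Gamma_a\setminus T$ therefore have $\mathcal O(N)$ components in total, which we call *arcs*. On an arc, $J$ is a constant pair $\{a,c\}$, and the arc is a component of $\{J=\{a,c\}\}$. Thus, if $c\in A$, it is also an arc of $\Gamma_c$.

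**Step 2: Gluing.** For an arc $e$, let $K_e$ be the union of the segments $[a,x]$, where $x\in\bar e$ and $a\in A$ is a label of $e$. These compact sets cover $Q$. By Proposition 4.1, there is a $1$-Lipschitz $\Phi_e$ with $\mathcal O(1)$ convex pieces which agrees with $U$ at the endpoints of $e$ and at its labels in $A$. These are at most four points.

By (7.7), $K_e$ can meet another $K_{e'}$ only at such a label $a$, or on a segment $[a,v]$ with $v$ an endpoint of $e$. On that segment, $U(v)-U(a)=\|v-a\|$ forces $\Phi_e=U$. So the functions $\Phi_e|_{K_e}$ glue to a continuous extension $\Phi$ of $f$ on $Q$.

The boundary of $K_e$ relative to $Q$ lies in its intersections with the other sets, and hence in at most four lines. Consequently, $Q$ splits into $\mathcal O(N)$ triangles on each of which $\Phi$ is affine and $1$-Lipschitz. Since $Q$ is convex, $\Phi$ is $1$-Lipschitz on $Q$.

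**Step 3: General data.** Apply Steps 1 and 2 to $(1-1/j)f$. Along a subsequence, the number of triangles is constant, their vertices converge, and the functions converge uniformly. The limit is a $1$-Lipschitz extension of $f$. It is affine on the nondegenerate limit triangles, which cover $Q$ and have disjoint interiors. Precomposing with the coordinatewise projection onto $Q$, which is $1$-Lipschitz in $\ell^p$, gives an extension to $\mathbb R^2$ with $\mathcal O(N)$ convex pieces. ∎

### 7.4 Proof of the Lower Bounds (Theorem 4.4)

**Lemma 7.4 (Affine Pieces Are Polynomial in the Parameters).** *Suppose a ReLU network of size $P$ and depth $\Delta$ is affine on a nonempty open set. Each coefficient of that affine function is an integer polynomial of degree at most $\Delta+1$ in the $P$ nonzero parameters. In particular, among the coefficients of all its affine pieces, at most $P$ can be algebraically independent over $\mathbb Q$.*

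*Proof.* Shrink the open set, one neuron at a time, until each neuron either vanishes on it or equals its pre-activation. Then expand the output as a sum over paths. ∎

**Lemma 7.5 (Forced Gradients).** *Let $\Phi$ be a ReLU network which is $1$-Lipschitz for a norm differentiable away from $0$. Suppose $\Phi(a)-\Phi(b)=\|a-b\|>0$. Then $\Phi$ is affine near $(a+b)/2$, and its gradient there is the gradient of the norm at $a-b$.*

*Proof.* We have $\Phi(a)-\|x-a\|\le\Phi(x)\le\Phi(b)+\|x-b\|$. At the midpoint, the two bounds have the same value and the stated gradient. So $\Phi$ is differentiable there. A continuous piecewise affine function is affine near any point of differentiability. ∎

**Proof of (1).** Let $k=\lfloor d/2\rfloor$. Setting a spare input to zero, we may work in $\mathbb R^{2k}$. Take numbers $t_{ij}\in(0,1/k)$ for $1\le i,j\le k$. With $\mathbf 1$ the all-ones vector and $e_i$ the standard basis of $\mathbb R^k$, define
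$$a_i=\big(2e_i-\mathbf 1,\ (t_{il})_l\big),\qquad f(a_i)=-k-\sum_lt_{il},$$
$$b_j=\big((-t_{lj})_l,\ 2e_j-\mathbf 1\big),\qquad f(b_j)=k-\sum_lt_{lj}.$$
All coordinates of $b_j-a_i$ are nonzero, with sign vector $g_{ij}=(\mathbf 1-2e_i,\ 2e_j-\mathbf 1)$. Hence
$$\|b_j-a_i\|_1=\Big(k-\sum_lt_{lj}+2t_{ij}\Big)+\Big(k+\sum_lt_{il}-2t_{ij}\Big)=f(b_j)-f(a_i).$$
Two points of the same family are at distance at least $4$, and their values differ by at most $1$. So $f$ is $1$-Lipschitz.

Every $x$ in the box with opposite corners $a_i,b_j$ satisfies $\|x-a_i\|_1+\|b_j-x\|_1=\|b_j-a_i\|_1$. On this box, every $1$-Lipschitz extension must therefore equal
$$f(a_i)+\langle g_{ij},x-a_i\rangle=\langle g_{ij},x\rangle-2t_{ij}.$$

Take $\lfloor N/(2k)\rfloor$ such configurations, translated along the first axis by distinct multiples of $6k$. Choose all their numbers $t_{ij}$ algebraically independent. The union is still $1$-Lipschitz, since $|f|\le k+1$ and different copies are at least $6k-2$ apart. The translations change the forced intercepts by integers. Lemma 7.4 gives
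$$P\ge k^2\lfloor N/(2k)\rfloor\ge kN/4\ge dN/12.$$

**Proof of (2).** For $s,t\in(0,1]$, define
$$a(s)=(2s,\,0,\,s^2-1),\quad f(a(s))=1+s^2,\qquad b(t)=(0,\,-2t,\,-t^2),\quad f(b(t))=-t^2.$$
Then $a(s)-b(t)=(1+s^2+t^2)\,u(s,t)$, where
$$u(s,t)=\frac{(2s,\ 2t,\ s^2+t^2-1)}{1+s^2+t^2}$$
is the inverse stereographic projection onto the unit sphere. Thus $f(a(s))-f(b(t))=\|a(s)-b(t)\|_2$ for all $s,t$. Since $|s^2-s'^2|\le2|s-s'|$, two points $x,y$ of the same family satisfy
$$\|x-y\|_2\ge\sqrt2\,|f(x)-f(y)|.\tag{7.8}$$
So $f$ is $1$-Lipschitz.

Restrict $f$ to the points $a(s_i),b(t_j)$, where $s_1,\dots,s_n,t_1,\dots,t_n$ are algebraically independent. By Lemma 7.5, every $1$-Lipschitz ReLU extension has the gradient coordinates
$$\gamma_{ij}=\frac{2s_i}{X_i+Y_j},\qquad X_i=1+s_i^2,\quad Y_j=t_j^2.$$
Each $s_i$ is algebraic over $\mathbb Q(t_1,\gamma_{i1})$. So $\gamma_{11},\dots,\gamma_{n1}$ are algebraically independent, and $P\ge n$.

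We claim that the $n!$ products $\prod_i\gamma_{i\pi(i)}$, indexed by permutations $\pi$, are linearly independent over $\mathbb Q$. Since the $X_i,Y_j$ are algebraically independent, a linear relation would give an identity of rational functions
$$\sum_\pi\beta_\pi\prod_i\frac1{X_i+Y_{\pi(i)}}=0.$$
Fix a permutation $\tau$, multiply by $\prod_i(X_i+Y_{\tau(i)})$, and substitute $X_i=-Y_{\tau(i)}$. Every term with $\pi\ne\tau$ vanishes, so $\beta_\tau=0$. This proves the claim.

Put $K=\Delta+1$. By Lemma 7.4, each product is an integer polynomial of degree at most $nK$ in $P$ numbers. Hence
$$\Big(\frac ne\Big)^n\le n!\le\binom{P+nK}{P}\le\min\Big\{\Big(e\,\frac{P+nK}{nK}\Big)^{nK},\ \Big(e\,\frac{P+nK}{P}\Big)^{P}\Big\}.$$
The first term of the minimum gives the first bound. Since $P\ge n$, the second term is at most $(e(K+1))^P$, which gives the second bound.

**Proof of (3).** Use the same two families with $s_i=t_i=1/i$, and put $u_{ij}=u(1/i,1/j)$ for all $i,j\ge1$. The points $\pm u_{ij}$ are distinct, and each is isolated among them. Choose pairwise disjoint open spherical caps around them, in antipodal pairs.

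Let $\varphi_{ij}$ be a smooth even function on the sphere, supported in the caps at $\pm u_{ij}$. Require that $\varphi_{ij}(u_{ij})=0$, and that its tangential gradient at $u_{ij}$ has nonzero first coordinate. This is possible because $u_{ij}\ne\pm e_1$. Define
$$\|x\|_*=\|x\|_2\Big(1+\sum_{i,j}\eta_{ij}\,\varphi_{ij}(x/\|x\|_2)\Big),\qquad |\eta_{ij}|\,\|\varphi_{ij}\|_{C^{i+j}}\le\delta\,2^{-i-j}.$$
This function is even, homogeneous and smooth away from $0$. It lies between $(1-\delta)\|x\|_2$ and $(1+\delta)\|x\|_2$. For small $\delta$, its Hessian is positive definite on the tangent planes of the sphere, so it is a norm.

The gradient of $\|\cdot\|_*$ at $u_{ij}$ is $u_{ij}+\eta_{ij}\nabla\varphi_{ij}(u_{ij})$. Choose the $\eta_{ij}$ one at a time so that the first coordinates of these gradients are algebraically independent. Each choice has to avoid only countably many values.

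Since $\|u_{ij}\|_*=1$, we still have $f(a(s_i))-f(b(t_j))=\|a(s_i)-b(t_j)\|_*$. For $\delta<1/4$, (7.8) shows that $f$ is $1$-Lipschitz for $\|\cdot\|_*$. Restrict it to the indices $i,j\le n$. Lemmas 7.4 and 7.5 give $P\ge n^2$.

**Dyadic data.** The arguments for (1) and (2) are unaffected by a dyadic translation of the points and a common dyadic rescaling of points and values. So we may place the points in the unit cube.

Fix the dimension and the number of points. A network violating one of the bounds has bounded size, so there are only finitely many possibilities for the polynomials in Lemma 7.4. In each case, the counting arguments above yield a nontrivial algebraic or linear relation over $\mathbb Q$, depending only on those polynomials. This relation imposes a nonzero polynomial equation on the $t_{ij}$, respectively on the $s_i,t_j$. Dyadic values are dense, so we can choose them to avoid these finitely many equations. ∎

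## References

[1] F. Aurenhammer. Voronoi diagrams: a survey of a fundamental geometric data structure. *ACM Computing Surveys* 23, 1991.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26, 2001.

[3] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing* 35, 2006.

[4] R. Hong, H. Ghoukasian and A. Kratsios. A maximally-stable Lipschitz regression formula from noisy samples on metric spaces with a ReLU-MLP realization on $\mathbb R^d$. arXiv:2609.03129.

[5] R. Hong and A. Kratsios. Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity. arXiv:2409.12335.

[6] N. Krishnan and E. Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540.

[7] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society* 40, 1934.

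[8] G. L. Miller and J. H. Reif. Parallel tree contraction and its application. *FOCS*, 1985.

[9] S. Neumayer, A. Goujon, P. Bohra and M. Unser. Approximation of Lipschitz functions using deep spline neural networks. arXiv:2204.06233.

[10] P. Petersen and J. Zech. Mathematical theory of deep learning. arXiv:2407.18384.

[11] V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity* 6, 1997.

[12] J. W. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834.

[13] L. Zanotti. Linear-size neural network representation of piecewise affine functions in $\mathbb R^2$. arXiv:2503.13001.

[14] Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.
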